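\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\R{{\mathbb{R}}}
\def\A{{\mathcal{A}}}
\def\X{{\mathcal{X}}}

\begin{document}

\begin{frontmatter}

\title{Vapnik-Chervonenkis Dimension of Axis-Parallel Cuts:\\
a Proof by One Congruence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decision trees split $\R^d$ by comparing one coordinate with a threshold. By a
formula of Gey, the Vapnik-Chervonenkis dimension (VC dimension) of these cuts
is the largest $n$ such that $\binom{n}{\lfloor n/2\rfloor}\leq d$.\\
We give a short self-contained proof of this formula and of the logarithmic
bounds that go with it. The shattered points are explicit, and checking them
comes down to one congruence.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Since the work of Vapnik and Chervonenkis \cite{VC71}, the VC dimension has
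been a standard way to account for the size of a model in risk bounds (see
\cite{DGL96}). For classification and regression trees \cite{CART}, the basic
model is the family of axis-parallel cuts of $\R^d$. Gey \cite{Gey} gave an
exact formula for its VC dimension, and deduced bounds of order $\log_2 d$ from
Stirling's formula. Leboeuf, LeBlanc and Marchand \cite{LLM20} later treated
cuts of both orientations by graph-theoretic arguments.\\

The difficult half of Gey's formula amounts to covering the subsets of an
$n$-element set by $\binom{n}{\lfloor n/2\rfloor}$ chains. Such covers are
classical. They follow from the theorems of Dilworth \cite{Dil50} and Sperner
\cite{Spe28} taken together, or from Hall's theorem \cite{Hal35} applied to
sets of consecutive sizes. The usual self-contained proofs establish a stronger
statement, namely a partition into symmetric chains. They proceed either by
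doubling and rebalancing all the chains in an induction on $n$ \cite{BTK51}, or
by matching brackets and showing that the matching is constant along a chain
\cite{GK76}. Both constructions are described in \cite{Zei10}.\\

The proof below needs no matching or min-max theorem, and its chains need not
be disjoint. They are all generated by one rule: \emph{delete from a set the
element whose rank is the sum of the set, modulo its size}. The only property
to be checked is that every set with fewer than $n/2$ elements can be obtained
in this way, and this is a single congruence. Stirling's formula is not needed
either.

The rule itself is borrowed. For odd $n$ and sets of the two middle sizes, it
is, up to conventions, a modular matching of Duffus, Kierstead and Snevily
\cite{DKS94}. It also selects the hidden card in Berlekamp's strategy for the
five-card trick, as reported by Kleber \cite{Kle02}. Building chains one
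element at a time and treating large sets by complementation is standard (see
\cite{Zei10}). The counting argument for the upper bound, and the use of one
coordinate for each set of size $\lfloor n/2\rfloor$, come from \cite{Gey}. The
contribution of this note is to apply the modular rule to sets of all sizes,
and to take the deletion times as coordinates.

\section{Reminder about VC Dimension}

We write $[n]=\{1,\ldots,n\}$, and $B^c=[n]\setminus B$ for $B\subseteq[n]$.

\begin{definition}[{\bf Vapnik-Chervonenkis Dimension}]
Let $\A$ be a family of subsets of a set $\X$, and let $x_1,\ldots,x_n\in\X$. A
set $B\subseteq[n]$ is {\it cut out} if $B=\{j \ ; \ x_j\in A\}$ for some
$A\in\A$. The points are {\it shattered} if every $B\subseteq[n]$ is cut out.
The {\it VC dimension} $VC(\A)$ is the supremum of the integers $n$ for which
some $n$ points are shattered.
\end{definition}

\noindent Shattered points are necessarily distinct, since each singleton is
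cut out.

\section{VC Dimension of axis-parallel cuts}

We prove both parts of Gey's result, the exact value and its approximation. The
$i$-th coordinate of $x\in\R^d$ is denoted by $x^i$.

\begin{lemma}[Gey \cite{Gey}] \label{lemma:vcdim}
For $d\geq1$, the family
$$\A_d=\left\{\{x\in\R^d \ ; \ x^i\leq a\} \ ; \ i\in[d],\ a\in\R\right\}$$
satisfies
$$VC(\A_d)=\max\left\{n \ ; \ \binom{n}{\lfloor n/2\rfloor}\leq d\right\}.$$
If $d\geq3$, then also
$$\log_2 d+\frac{\log_2\pi-1}{2}\leq VC(\A_d)\leq\frac32\log_2 d+0.63.$$
\end{lemma}

\noindent {\bf Remark}: The order of the points along each axis matters. In the
arXiv version of \cite{Gey}, the coordinate attached to a set $M$ of size
$\lfloor n/2\rfloor$ puts the elements of $M$ first, in increasing order. Every
nonempty set cut out along it then contains $\min M$, so for $n=4$ and $d=6$
the set $\{4\}$ is missed. The construction below repairs this step.

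\begin{table}[ht]
\centering
$\begin{array}{c|rrrrrr}
M   & \{1,2\} & \{1,3\} & \{1,4\} & \{2,3\} & \{2,4\} & \{3,4\}\\ \hline
x_1 & -1 & -2 & -1 &  1 &  2 &  1\\
x_2 & -2 &  2 &  1 & -1 & -2 &  2\\
x_3 &  1 & -1 &  2 & -2 &  1 & -1\\
x_4 &  2 &  1 & -2 &  2 & -1 & -2
\end{array}$
\caption{\footnotesize{Four shattered points of $\R^6$.}} \label{tab:points}
\end{table}

\noindent Table \ref{tab:points} lists the points that the proof produces in
this case. The thresholds $-2$, $0$ and $1$ cut out all the singletons, pairs
and triples respectively.

\begin{proof}
Let $n\geq1$, $m=\lfloor n/2\rfloor$ and $c_n=\binom{n}{m}$. Given $n$ points
of $\R^d$, the sets cut out along one coordinate are nested, so at most one of
them has size $m$. Hence the points can be shattered only if $c_n\leq d$.

\medskip

\noindent Conversely, suppose that $c_n\leq d$. Write $\sigma(S)$ for the sum
of the elements of $S\subseteq[n]$. For nonempty $S$, let $f(S)$ be $S$ with
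its $r$-th smallest element deleted, where $1\leq r\leq|S|$ and
$r\equiv\sigma(S)\pmod{|S|}$. Then
\begin{equation}\label{eq:onto}
\mbox{every $B\subseteq[n]$ with $|B|<n/2$ equals $f(S)$ for some
$S\subseteq[n]$.}
\end{equation}
Indeed, take $q\in\{0,\ldots,|B|\}$ with $q\equiv-\sigma(B)\pmod{|B|+1}$. Since
$|B^c|>|B|$, some $y\in B^c$ has exactly $q$ elements of $B^c$ below it. The
rank of $y$ in $S=B\cup\{y\}$ is therefore
$$y-q\equiv y+\sigma(B)=\sigma(S)\pmod{|S|},$$
so $f(S)=B$.

Now label $c_n$ of the coordinates by the sets $M\subseteq[n]$ of size $m$, and
set any other coordinates to $0$. Apply $f$ repeatedly to $M$, and separately
to $M^c$, until both are empty, and put
$$x_j^M=\begin{cases}
-t & \mbox{if $j$ is deleted from $M$ by the $t$-th application of $f$,}\\
\phantom{-}t & \mbox{if $j$ is deleted from $M^c$ by the $t$-th application
of $f$.}
\end{cases}$$
Let $B\subseteq[n]$.
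\begin{itemize}
\item If $|B|=m-t$ with $t\geq0$, then $t$ uses of (\ref{eq:onto}) give
$B=f^t(M)$ for some $M$ of size $m$. Hence $B=\{j \ ; \ x_j^M\leq-t-1\}$.
\item If $|B|=m+t$ with $t\geq1$, then $t$ uses of (\ref{eq:onto}), allowed
because $n-m-1<n/2$, give $B^c=f^t(M^c)$ for some $M$ of size $m$. Hence
$B=\{j \ ; \ x_j^M\leq t\}$.
\end{itemize}
So $x_1,\ldots,x_n$ are shattered, which proves the formula.

\medskip

\noindent Finally, let $d\geq3$ and $V=VC(\A_d)$. Since $c_3=3$, we have
$V\geq3$. For $n\geq3$, the ratio $c_{n+1}/c_n=(n+1)/(\lfloor n/2\rfloor+1)$ is
at most $2$ and at least $5/3>2^{2/3}$. Therefore
$$3\cdot2^{2(V-3)/3}\leq c_V\leq d<c_{V+1}\leq3\cdot2^{V-2},$$
and taking logarithms gives
$$\log_2 d+2-\log_2 3<V\leq\frac32\log_2 d+3-\frac32\log_2 3.$$
The stated bounds follow, because $2-\log_2 3>0.41>(\log_2\pi-1)/2$ and
$3-\frac32\log_2 3<0.63$.
\end{proof}

\end{document}
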